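# Hyperparameter Transfer Across Width, Modes and Resolution for Smooth Fourier Neural Operators at a Fixed Training Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fourier neural operator (FNO) has a width $m$, a mode cutoff $K$ and a grid resolution $N$. Tuning on a small proxy relies on the loss, as a function of the hyperparameters, stabilizing when all three grow. We prove that it does, for fixed depth and number of steps, bounded data, a smooth activation, Gaussian initialization, and Adam with a fixed $\varepsilon>0$ under the square root. With maximal update scaling in $m$ and no rescaling in $K$, the loss surface and all its derivatives converge to one deterministic limit, whatever the relative growth of the three sizes. On $s$-Hölder data, $0<s\le1$, the bias is $O(m^{-1}+K^{-2s})$ and the fluctuation is $O(m^{-1/2})$. Each rate is attained in the worst case. The regret of zero-shot transfer is therefore controlled by the size of the proxy, however large the target. The width estimates need no regularity of the data, and their constants do not depend on $K$, $N$ or the batch size. They follow from a dimension-free master theorem for smooth tensor programs whose neurons are functions.

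## 1 Introduction

FNOs (Li et al., 2021) learn solution operators of PDEs by alternating pointwise nonlinearities with trainable Fourier multipliers. In dimension $d$, a layer has about $m^2(2K+1)^d$ parameters and acts on $N^d$ grid points. A hyperparameter sweep is cheap only when all three sizes are small.

Li, Yoo and Yang (2025) proposed tuning at a small $K$ and transferring to a large one. They keep $m$ fixed and refer to the theory of the maximal update parametrization (μP) for growth in width. That theory fixes the number of weight matrices and the number of vectors they multiply, and then sends $m\to\infty$ (Yang and Hu, 2021; Yang and Littwin, 2023).

FNOs are used in the opposite regime. Each layer has order $K^d$ independent matrices, and its pointwise matrix multiplies $N^d$ vectors per sample. In the Darcy experiment of Li, Yoo and Yang, $m=64$ and $N^d=61^2$. The standard proof conditions a Gaussian matrix on the products already computed, and after $m$ linearly independent vectors no randomness remains. Operator norms give no uniform bound either, since the norm of a spectral layer diverges with $K$ at fixed $m$. We therefore ask:

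> *Does a trained FNO have a single limit as width, modes and resolution grow together, so that one proxy can tune every larger model?*

**Theorem 1.1** (Informal version of Theorem 3.3). *Fix the depth, the number of Adam steps, $\varepsilon>0$ and a smooth activation. Use Gaussian μP in width, with no dependence on $K$. For bounded $s$-Hölder data, $0<s\le1$, there is a deterministic loss surface $\mathcal L_\infty$ such that, for all $m$, $K$ and $N>2K$,*

$$\mathcal L_{m,K,N}=\mathcal L_\infty+\underbrace{O(m^{-1}+K^{-2s})}_{\text{bias}}+\underbrace{O_{L^2}(m^{-1/2})}_{\text{fluctuation}}.$$

*This holds uniformly on compact sets of hyperparameters, and for every derivative in them.*

Our contributions are the following.

- **A joint limit.** Theorem 3.3 gives convergence for all bounded measurable data, with rates that are sharp on Hölder classes. Corollary 3.9 bounds the regret of transfer independently of the target size.
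- **Width scaling uniform in everything spatial.** At a fixed horizon, the finite-width error and its full expansion in $1/m$ are uniform in modes, resolution and batch size (Theorem 3.5). This covers other smooth neural operators too, including attention with bounded logits.
- **A dimension-free master theorem.** Theorem 3.8 allows function-valued neurons and arbitrarily many Gaussian matrices. Its proof moves one neuron at a time between networks of two different widths.

## 2 Preliminaries

### 2.1 Operator learning data

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\mathcal D$ be a probability space indexing the samples. For $t=0,\dots,T$ we are given measurable inputs and targets

$$v_t:\mathcal D\times\mathbb T^d\to[-1,1]^{d_{\rm in}},\qquad u_t:\mathcal D\times\mathbb T^d\to[-1,1].$$

Batches $0,\dots,T-1$ are used for training and batch $T$ for evaluation. They are deterministic and may coincide. A finite $\mathcal D$ gives mini-batches, and a general $\mathcal D$ gives population losses.

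Write $\mathsf T_\zeta y(z)=y(z-\zeta)$ and

$$\omega_p(\delta)=\max_t\sup_{|\zeta|_\infty\le\delta}\big\|\mathsf T_\zeta(v_t,u_t)-(v_t,u_t)\big\|_{L^p(\mathcal D\times\mathbb T^d)}.$$

For $p<\infty$ we always have $\omega_p(\delta)\to0$ as $\delta\to0$. Uniformly $s$-Hölder data have $\omega_p(\delta)=O(\delta^s)$. Data of uniformly bounded variation have $\omega_p(\delta)=O(\delta^{1/p})$.

### 2.2 Fourier neural operators

Put $e_k(z)=e^{2\pi\mathrm i k\cdot z}$. For $i\in[m]$ and $\ell\in[L]$, the FNO with cutoff $K\ge1$ computes

$$h^0_i=\mathsf p_i\cdot v,\qquad h^\ell_i=\phi\Big(\sum_jW^\ell_{ij}h_j^{\ell-1}+(\mathcal K^\ell h^{\ell-1})_i+\mathsf b^\ell_i\Big),\qquad \mathcal G(v)=\frac1m\sum_i\mathsf q_ih^L_i,$$

$$(\mathcal Kh)_i=\sum_j\sum_{|k|_\infty\le K}R_{ij}(k)\,\hat h_j(k)\,e_k,\qquad R(-k)=\overline{R(k)}.\tag{1}$$

At resolution $N>2K$, the torus is divided into $N^d$ equal cubes and the data are replaced by their cell averages. Then $\hat h$ is the normalized discrete Fourier transform on the cell centres, and (1) is evaluated at those centres. Thus aliasing is part of the model. The value $N=\infty$ denotes the continuum model. The loss is the mean squared error.

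### 2.3 Adam

Following Yang and Littwin (2023), we use Adam (Kingma and Ba, 2015) in the smooth form

$$Q_t(g_0,\dots,g_t)=\frac{\frac{1-\beta_1}{1-\beta_1^{t+1}}\sum_{r\le t}\beta_1^{t-r}g_r}{\Big(\frac{1-\beta_2}{1-\beta_2^{t+1}}\sum_{r\le t}\beta_2^{t-r}g_r^2+\varepsilon^2\Big)^{1/2}}.$$

It acts on each real parameter separately. The real parameters of $R$ are $R(0)$ and the real and imaginary parts of $R(k)$, for one $k$ from each nonzero pair $\pm k$.

## 3 Theory

**Notations.** A function is *polynomially smooth* if it is $C^\infty$ and it and each of its derivatives have polynomial growth. For a probability space $X$, $\mathcal B(X)$ is the space of bounded measurable real functions. Smoothness and continuity on $\mathcal B(X)$ refer to the supremum norm, but no estimate below depends on that norm.

### 3.1 Problem setup

**Definition 3.1** (Parametrization). Each parameter tensor has its own scale $\sigma$ and learning rate $\eta$.

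(a) The real parameters are initialized as independent centred Gaussians. The variance is $\sigma^2$ for $\mathsf p,\mathsf q,\mathsf b$, it is $\sigma^2/m$ for $W$ and $R(0)$, and it is $\sigma^2/(2m)$ for the other real parameters of $R$.

(b) At step $t$, a parameter with past gradients $g_0,\dots,g_t$ is decreased by $c\,\eta\,Q_t(mg_0,\dots,mg_t)$. Here $c=1$ for $\mathsf p,\mathsf q,\mathsf b$, and $c=1/m$ for $W,R$.

This is μP in width, with nothing depending on $K$ or $N$. Let $\xi$ collect all the $\sigma$ and $\eta$, together with $\beta_1,\beta_2,\varepsilon$. Let $\mathcal L_{m,K,N}(\xi)$ be the evaluation loss after $T$ steps. The same standard Gaussians are used for every $\xi$, so this is a random smooth function.

**Assumption 3.2.** The activation $\phi$ is polynomially smooth, as tanh and GELU are. The hyperparameters range over a compact box $\Xi$ with nonempty interior, on which $0<\beta_1,\beta_2<1$ and $\varepsilon>0$.

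### 3.2 The joint limit

**Theorem 3.3** (Main result). *Under Assumption 3.2 there is a deterministic $\mathcal L_\infty\in C^\infty(\Xi)$ with the following property. For every integer $r\ge0$ and every $4<p<\infty$ there is $C=C(r,p,d,d_{\rm in},L,T,\phi,\Xi)$ such that, for all $m,K\ge1$ and $2K<N\le\infty$,*

$$\big\|\mathbb E\mathcal L_{m,K,N}-\mathcal L_\infty\big\|_{C^r(\Xi)}\le C\Big(\frac1m+\omega_p(1/K)^2\Big),\qquad \mathbb E\big\|\mathcal L_{m,K,N}-\mathbb E\mathcal L_{m,K,N}\big\|_{C^r(\Xi)}^2\le\frac Cm.$$

No relation between $m$ and $K$ is required. The mode term is $O(K^{-2s})$ for $s$-Hölder data. For data of uniformly bounded variation, such as piecewise constant coefficients of bounded perimeter, it is $O(K^{-\gamma})$ for every $\gamma<1/2$.

The width part holds for a larger class of models.

**Definition 3.4.** An *admissible network* is a finite list of layers $y=(y_i)_{i\le m}$, with $y_i\in\mathcal B(X)$ for a space $X$ that may depend on the layer. Each layer is one of the following:

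1. a polynomially smooth pointwise function of channel $i$ of earlier layers, of data bounded by $1$, and of finitely many trainable scalars belonging to channel $i$;
2. a fixed continuous linear map applied to each channel, whose $L^2$ adjoint is also continuous between the spaces $\mathcal B$, both maps being bounded in $L^p$ for $2\le p<\infty$;
3. the mean over channels;
4. a dense layer $W$;
5. a spectral layer (1) on $\mathcal D\times\mathbb T^d$, with any cutoff.

The loss is $m^{-1}\sum_i\int y_i$ for the last layer. Training follows Definition 3.1, with the trainable scalars treated like $\mathsf p$.

**Theorem 3.5** (Uniform width expansion). *Let $\mathcal L_m$ be the evaluation loss of an admissible network after $T$ steps, with $\Xi$ as in Assumption 3.2. There are $c_0,c_1,\ldots\in C^\infty(\Xi)$ such that, for all $n,r\ge0$ and $m\ge1$,*

$$\Big\|\mathbb E\mathcal L_m-\sum_{l<n}c_lm^{-l}\Big\|_{C^r(\Xi)}\le Cm^{-n},\qquad\mathbb E\|\mathcal L_m-\mathbb E\mathcal L_m\|^2_{C^r(\Xi)}\le\frac Cm.$$

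*The constant depends only on $n,r,d,T,\Xi$, the number of layers, the pointwise functions, and the $L^p$ bounds of the fixed linear maps. It does not depend on the spaces $X$, the cutoffs or the data.*

### 3.3 A dimension-free master theorem

A *field space* $E$ is a finite product of spaces $\mathcal B(X)$. A one-point $X$ gives $\mathbb R$. We write $\|x\|_p$ for the sum of the $L^p$ norms of the components.

**Definition 3.6.** A smooth map $f$ between field spaces is *tame* if the following holds. For all $k\ge0$ and finite $p,p_1,\dots,p_k\ge2$ with $\sum_l1/p_l<1/p$, there is $C\ge2$ such that

$$\|D^kf(x)[y_1,\dots,y_k]\|_p\le C(1+\|x\|_C)^C\prod_l\|y_l\|_{p_l}.\tag{2}$$

**Definition 3.7.** A *tame program* of length $\tau$ has two independent sources of randomness.

- The inputs $x_1^0,\dots,x_m^0$ are i.i.d. in a finite-dimensional subspace of a field space, with $\mathbb E\|x_i^0\|_p^p<\infty$ for all finite $p$.
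- The weights $w_{ij\theta}\sim\mathcal N(0,\nu_\theta/m)$ are independent, with $\theta$ in a finite set $\Theta$.

Step $t$ sets $x_i^t=(x_i^{t-1},y_i)$, where

$$y_i=\frac1m\sum_jf(x_i^{t-1},x_j^{t-1})\quad\text{(averaging)}\qquad\text{or}\qquad y_i=\sum_{j,\theta}w_{ij\theta}A_\theta x_j^{t-1}\quad\text{(Gaussian)}.$$

Here $f$ is tame. The $A_\theta$ are continuous linear maps with $\max_\theta\|A_\theta\|_{p\to p}<\infty$ for $2\le p<\infty$. These maps may depend on the step, and a Gaussian step may use $w_{ji\theta}$ instead of $w_{ij\theta}$. The maps, the $\nu_\theta$ and the input law do not depend on $m$.

The *moduli* of the program are $\tau$, the number of components, $\sum_\theta\nu_\theta$, the input moments, the bounds on the $A_\theta$ and the constants in (2).

**Theorem 3.8** (Master theorem). *For a tame program and a tame real function $\psi$, put $F_m=m^{-1}\sum_i\psi(x_i^\tau)$. There are numbers $c_l$ such that, for all $n\ge0$ and $m\ge1$,*

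$$\Big|\mathbb EF_m-\sum_{l<n}c_lm^{-l}\Big|\le C_nm^{-n},\qquad\operatorname{Var}F_m\le\frac Cm.$$

*The constants depend only on $n$ and on bounds for the moduli of the program and of $\psi$. They do not depend on $|\Theta|$ or on the dimension of any space.*

The proofs are in Appendix A. For Theorem 3.8 we place networks of widths $m$ and $m'$ side by side and move one neuron continuously from the first to the second. Up to $O(1/m)$, the effect equals that of moving a neighbour of this neuron, for a differentiated observable. Iterating produces derivatives along a path of distinct neurons. A program of length $\tau$ cannot transmit influence along a path longer than $\tau$, up to another $O(1/m)$, so the recursion ends.

The link to FNOs is that a randomly initialized spectral layer is a convolution with band-limited white noise. It is therefore a single Gaussian step, with $\sum_\theta\nu_\theta=1$ for every $K$.

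### 3.4 Discussions on the result

**The logarithmic rule.** Li, Yoo and Yang multiply $\sigma_R$ and $\eta_R$ by $(d\log K)^{-1/2}$, which normalizes the operator norm of the initial spectral layer. Theorem 3.3 shows that this is unnecessary in our setting.

Because the theorem is uniform in $\xi$, it also identifies the limit under their rule. Take $\Xi$ to include $\sigma_R=\eta_R=0$. As $m,K\to\infty$, the loss tends to the value of $\mathcal L_\infty$ on that face, where the network has no spectral layers. The factor changes only by a ratio of about $0.59$ between $K=3$ and $K=24$, so this does not conflict with their experiments.

**Other neural operators.** Definition 3.4 contains skip connections, convolutions with a fixed filter size, and layer normalization with a positive stabilizer.

It also contains attention with logits $\ell(z,z')=m^{-1}\sum_iy_i(z)y'_i(z')$ and unnormalized weights $\exp(c\tanh(\ell/c))$, for fixed $c>0$. Lifting a function of $z$ to a function of $(z,z')$ and integrating out a variable are mutually adjoint contractions in every $L^p$. The softmax denominator is at least $e^{-c}$, so division by it extends to a polynomially smooth function. Theorem 3.5 thus holds uniformly in the number of tokens.

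### 3.5 The transfer algorithm

> **Algorithm 1.** Choose a compact search set $\Xi_0\subset\Xi$ and a proxy size $(m,K,N)$.
>
> 1. With one random seed, find a minimizer $\hat\xi$ of $\mathcal L_{m,K,N}$ on $\Xi_0$.
> 2. Train the target of size $(m',K',N')$ with the same $\hat\xi$ in Definition 3.1.

**Corollary 3.9.** *In the setting of Theorem 3.3, let $m'\ge m$, $K'\ge K$ and $N'>2K'$, and choose $\hat\xi$ measurably. Put*

$$\varrho=m^{-1/2}+\omega_p(1/K)^2,\qquad \mathrm{Reg}=\mathcal L_{m',K',N'}(\hat\xi)-\min_{\Xi_0}\mathcal L_{m',K',N'}.$$

*Then $\mathbb E\,\mathrm{Reg}\le C\varrho$. Suppose in addition that $\mathcal L_\infty(\xi)\ge\mathcal L_\infty(\xi^*)+\gamma|\xi-\xi^*|^2$ on $\Xi_0$, for some $\xi^*\in\Xi_0$ and $\gamma>0$. Then*

$$\mathbb E|\hat\xi-\xi^*|^2\le C\varrho^2/\gamma^2,\qquad\mathbb E\,\mathrm{Reg}\le C\varrho^2/\gamma.$$

*Proof.* Let $e$ and $e'$ be the $C^1(\Xi)$ distances of the proxy and target surfaces from $\mathcal L_\infty$. Both have $L^2$ norm at most $C\varrho$, and $\mathrm{Reg}\le2(e+e')$.

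Under quadratic growth, minimality of $\hat\xi$ gives

$$\gamma|\hat\xi-\xi^*|^2\le\mathcal L_\infty(\hat\xi)-\mathcal L_\infty(\xi^*)\le e|\hat\xi-\xi^*|.$$

So $|\hat\xi-\xi^*|\le e/\gamma$. Likewise any target minimizer lies within $e'/\gamma$ of $\xi^*$. Hence $\mathrm{Reg}\le e^2/\gamma+e'(e+e')/\gamma$. ∎

With $s$-Hölder data and quadratic growth, a proxy with $O(\delta^{-2-d/(4s)})$ parameters thus achieves expected regret $\delta$ for every larger target.

## 4 Examples

In §4.1 and §4.2, take $L=d_{\rm in}=1$, $\phi=\tanh$, $\sigma_{\mathsf p}=\sigma_{\mathsf q}=1$ and $\sigma_{\mathsf b}=0$, and use the same single sample in every batch.

### 4.1 The three rates are attained

The rates of Theorem 1.1 occur already at zero learning rates. Take $\sigma_W=\sigma_R=1$.

For $v=u=1$ we have $\omega_p=0$. The $h_i^1$ are constant functions independent of $\mathsf q$, and $\mu_m:=\mathbb E(h_1^1)^2$ tends to $\mathbb E\tanh^2(\sqrt2g)>0$, where $g$ is standard Gaussian. The loss is $1-2\mathcal G+\mathcal G^2$. Its odd and even parts in $\mathsf q$ are uncorrelated, so

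$$\mathbb E\mathcal L=1+\mu_m/m,\qquad \operatorname{Var}\mathcal L\ge4\mu_m/m.$$

Next let $N=2K+1$, $v=0$ and $u=N^{-s}\cos(2\pi Nz_1)$. The $s$-Hölder norm of $u$ is bounded independently of $K$. The output and the cell averages of $u$ vanish. Hence $\mathcal L_{m,K,N}=0$, whereas $\mathcal L_\infty=N^{-2s}/2$.

### 4.2 The spectral layers learn in the limit

Take $T=1$, $N=\infty$, $\sigma_W=\sigma_R=0$ and $v=u=\cos(2\pi z_1)$. The only nonzero spectral gradients are those of $\operatorname{Re}R_{ij}(1,0,\dots,0)$, which equal $-\mathsf q_i\mathsf p_j/m$. At zero learning rates, therefore,

$$\partial_{\eta_R}\mathbb E\mathcal L=-\mathbb E\frac{(\mathsf q_1\mathsf p_1)^2}{\sqrt{(\mathsf q_1\mathsf p_1)^2+\varepsilon^2}}<0$$

for all $m$ and $K$. By $C^1$ convergence, $\mathcal L_\infty$ has the same derivative.

### 4.3 Theorem 3.8 has no coupling analogue

Let $x_j^0=\sqrt2\cos(2\pi k_jz)$ with $k_j$ uniform on $[n]$, and let $y_1=\sum_jw_{1j}x_j^0$ with $w_{1j}\sim\mathcal N(0,1/m)$. As $m\to\infty$, the $n$ cosine coefficients of $y_1$ converge in law to independent $\mathcal N(0,1/n)$ variables. At width $m$, at most $m$ of them are nonzero.

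Under any coupling, the expected squared $L^2$ distance from the limit is therefore at least $1-O(m\log(2n)/n)$. Smooth statistics converge uniformly in the dimension even though the neurons do not.

## 5 Related Works

### 5.1 Theory of neural operators

Li, Yoo and Yang (2025) raised the question of transfer across modes. They bound operator norms at fixed width and test transfer experimentally, but do not prove convergence of the loss surface. Wide random FNOs are studied by Koshizuka et al. (2024) and Kim (2025). Lanthaler, Stuart and Trautner (2024) bound the discretization error of an FNO with given weights. Nguyen and Mücke (2024) treat two-layer neural operators in the kernel regime. Our estimates follow deep feature-learning dynamics through training.

### 5.2 Infinite-width limits

Yang and Littwin (2023) prove the master theorem for adaptive optimizers with a fixed number of vectors. Our averaging step is a function-valued form of their nonlinear outer product. Lemma A.1 is a dimension-free version of the derivative moment bounds of Golikov and Yang (2022). Interpolating between systems of different sizes is an idea from spin glasses (Guerra and Toninelli, 2002), as is the cavity idea of varying one site.

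Corrections in $1/m$ were derived perturbatively by Dyer and Gur-Ari (2020) and Bordelon and Pehlevan (2023). Agazzi, Mosig García and Trevisan (2026) prove rates for Gaussian-process limits of tensor programs. The preprint arXiv:2612.28452 gives coupling bounds for dense networks on a fixed graph trained in μP. Chaintron, Chizat and Maass (2026) prove a quantitative joint limit for residual networks, with constants that grow super-exponentially in the number of samples. To our knowledge, none of these results is uniform over an unbounded number of spectral matrices and grid points.

### 5.3 Hyperparameter transfer

Transfer across width was introduced by Yang et al. (2022). Hayou (2025) proves it for the learning rate of deep linear networks. Ghosh, Wu and Bietti (2025) relate convergence of the loss surface to the regret of transfer under strong convexity. The deduction of Corollary 3.9 follows their viewpoint.

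## 6 Conclusions and Limitations

**Conclusions.** At a fixed horizon, smooth FNOs trained by Adam with $\varepsilon>0$ have one limiting loss surface in width, modes and resolution. The width needed to approach it does not grow with the other two sizes.

**Limitations.** The constants may grow very quickly with $T$, $L$ and $1/\varepsilon$, so the results do not describe long training runs. A fixed $\varepsilon$ also damps modes with small gradients. We do not cover $\varepsilon=0$, $\varepsilon$ outside the square root, ReLU, or losses containing spatial derivatives. Quadratic growth is a hypothesis of the second part of Corollary 3.9. We do not claim sharpness of the regret bounds or of the mode rate for discontinuous data.

## References

- Agazzi, Mosig García, Trevisan (2026). Quantitative Gaussian-process limits of tensor programs. arXiv:2607.06290.
- Bordelon, Pehlevan (2023). Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. NeurIPS.
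- Chaintron, Chizat, Maass (2026). ResNets of all shapes and sizes. arXiv:2603.18168.
- Dyer, Gur-Ari (2020). Asymptotics of wide networks from Feynman diagrams. ICLR.
- Edwards, Gaudry (1977). *Littlewood–Paley and Multiplier Theory*. Springer.
- Ghosh, Wu, Bietti (2025). Understanding the mechanisms of fast hyperparameter transfer. arXiv:2512.22768.
- Golikov, Yang (2022). Non-Gaussian tensor programs. NeurIPS.
- Guerra, Toninelli (2002). The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.* 230.
- Hayou (2025). A proof of learning rate transfer under μP. arXiv:2511.01734.
- Kim (2025). Analysis of Fourier neural operators via effective field theory. arXiv:2507.21833.
- Kingma, Ba (2015). Adam: a method for stochastic optimization. ICLR.
- Koshizuka, Fujisawa, Tanaka, Sato (2024). Understanding the expressivity and trainability of Fourier neural operator. NeurIPS.
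- Lanthaler, Stuart, Trautner (2024). Discretization error of Fourier neural operators. Preprint.
- Li, S., Yoo, Yang, Y. (2025). Maximal update parametrization and zero-shot hyperparameter transfer for Fourier neural operators. ICML; arXiv:2506.19396.
- Li, Z., et al. (2021). Fourier neural operator for parametric partial differential equations. ICLR.
- *Maximal-update limits of neural networks: operator representations, sample path regularity and uniform coupling bounds* (2026). arXiv:2612.28452.
- Nguyen, Mücke (2024). Optimal convergence rates for neural operators. Preprint.
- Nualart (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
- Yang, G., Hu (2021). Tensor Programs IV. ICML.
- Yang, G., et al. (2022). Tensor Programs V. arXiv:2203.03466.
- Yang, G., Littwin (2023). Tensor Programs IVb. arXiv:2308.01814.

## Appendix A. Proofs

### A.1 Technical lemmas

We use two classical results.

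**Meyer's inequality** (Nualart, 2006, §1.5). Let $g$ be standard Gaussian in $\mathbb R^n$, let $U:\mathbb R^n\to\mathbb R^n$ be smooth, and let $2\le p<\infty$. Then, with $C_p$ independent of $n$,

$$\Big\|\sum_c(g_cU_c-\partial_cU_c)\Big\|_p\le C_p\Big\|\Big(\sum_cU_c^2\Big)^{1/2}\Big\|_p+C_p\Big\|\Big(\sum_{c,c'}(\partial_{c'}U_c)^2\Big)^{1/2}\Big\|_p.$$

**The Riesz–Stechkin multiplier theorem** (see Edwards and Gaudry, 1977). For $1<p<\infty$, a Fourier multiplier on $\mathbb T$ with symbol $b$ has $L^p$ operator norm at most $C_p(\sup|b|+\sum_k|b(k+1)-b(k)|)$. In particular, the projection $\Pi_K$ onto $|k|_\infty\le K$ is bounded on $L^p(\mathbb T^d)$ uniformly in $K$.

**Tame maps.** Polynomially smooth pointwise maps are tame by Hölder's inequality. Continuous linear maps bounded in $L^p$ for $2\le p<\infty$ are tame. If $f$ is tame, so is $(x,y)\mapsto Df(x)[y]$. Compositions are tame by the chain rule: give each inner derivative an exponent whose reciprocal slightly exceeds the sum of the reciprocals for its arguments. In each case the new constants depend only on the old ones.

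**Variance profiles.** We run programs on any finite set of neurons, with a symmetric matrix $(s_{ij})$ of nonnegative entries and bounded row sums. In averaging steps, $1/m$ is replaced by a variable $a_{ij}=a_{ji}$. The weights have law $w_{ij\theta}\sim\mathcal N(0,\nu_\theta s_{ij})$.

The variables $a_{ij}$ and $w_{ij\theta}$ are the *coordinates*, and they lie on the edge $\{i,j\}$. Loops are allowed. For a list $P$ of coordinates, $\partial_P$ denotes the iterated derivative, evaluated at $a=s$. The original program has $s_{ij}=1/m$.

A *random field* $y=(y_i)$ is a family of field-space-valued functions of the inputs and coordinates, smooth in the coordinates. Put

$$[y]_{r,p}=\max_i\max_{|P|\le r}\big(\mathbb E\|\partial_Py_i\|_p^p\big)^{1/p}.$$

**Lemma A.1.** *Let $\Phi$ be a composition of $\tau$ program steps, viewed as a map on random fields. Let $D^k\Phi$ be its derivative at fixed coordinates. For exponents as in Definition 3.6,*

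$$\big[D^k\Phi(x)[y^1,\dots,y^k]\big]_{r,p}\le C\big(1+[x]_{r+\tau,C}\big)^C\prod_l[y^l]_{r+\tau,p_l}.$$

*The constant depends only on $k$, $r$, the exponents, the moduli and the row-sum bound. In particular, all the norms $[x^t]_{r,p}$ of a tame program are bounded in this way.*

*Proof.* By the chain rule and the choice of exponents described above, it suffices to treat one step. For any smooth $f_{ij}$, the product rule gives

$$\partial_P\sum_ja_{ij}f_{ij}=\sum_js_{ij}\,\partial_Pf_{ij}+\sum_{c=a_{ij}\in P}\partial_{P\setminus c}f_{ij},\tag{3}$$

$$\partial_P\sum_{j,\theta}w_{ij\theta}A_\theta x_j=\sum_{j,\theta}w_{ij\theta}A_\theta\partial_Px_j+\sum_{c=w_{ij\theta}\in P}A_\theta\partial_{P\setminus c}x_j.\tag{4}$$

In each line, the last sum runs over the entries of $P$ of the indicated form and has at most $|P|$ terms.

For an averaging step, apply (3) to the $k$-th directional derivative of $f(x_i,x_j)$. Each resulting term is a derivative of $f$ applied to one coordinate derivative of each $y^l$ and to at most $r$ coordinate derivatives of $x$. Give the latter a sufficiently large exponent. Then apply (2), followed by Hölder's inequality in the randomness. The weights $s_{ij}$ have bounded sum, so the claim follows.

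A Gaussian step is linear, so it suffices to show $[\Phi x]_{r,p}\le C[x]_{r+1,p}$. Let $c$ range over the coordinates $w_{ij\theta}$ with $i$ fixed. Put $\sigma_c^2=\nu_\theta s_{ij}$ and $Y_c=A_\theta\partial_Px_j$. Apply Meyer's inequality to $U_c=\sigma_cY_c$ at each point of $X$, conditionally on the remaining randomness. Integrating and using Minkowski's inequality, which applies because $p\ge2$, gives

$$\Big\|\sum_cw_cY_c\Big\|\le\sum_c\sigma_c^2\|\partial_cY_c\|+C\Big(\sum_c\sigma_c^2\|Y_c\|^2\Big)^{1/2}+C\Big(\sum_{c,c'}\sigma_c^2\sigma_{c'}^2\|\partial_{c'}Y_c\|^2\Big)^{1/2}.$$

The norms here are $L^p$ norms in the randomness and $X$ jointly. Since $\sum_c\sigma_c^2$ is bounded, the right side is at most $C[x]_{r+1,p}$. The last sum in (4) is at most $C[x]_{r,p}$.

Here and below, steps using $w_{ji\theta}$ are handled identically, because $s$ is symmetric. ∎

**Discretization operators.** Identify grid functions with step functions, and let $\mathsf E$ be cell averaging. Let $\mathsf M$ be the multiplier with symbol

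$$\frac{\mathbf 1_{|k|_\infty\le K}}{\chi(k/N)},\qquad\chi(z)=\prod_{l=1}^d\frac{\sin\pi z_l}{\pi z_l},$$

and put $\mathsf S=\mathsf{ME}$. For $N=\infty$ take $\mathsf E=I$ and $\mathsf M=\Pi_K$.

The $k$-th Fourier coefficient of a step function is $\chi(k/N)$ times its discrete coefficient. Also, $\mathsf Ee_k$ is $\chi(k/N)$ times the step function that samples $e_k$ at the cell centres. Hence the spectral layer at resolution $N$ is exactly $\mathsf S^*\mathcal K\mathsf S$, with $\mathcal K$ the continuum layer. This remains true if $\mathcal K$ has any cutoff $K'\ge K$, since the extra modes are unused.

**Lemma A.2.** *Let $A\in\{\mathsf E,\mathsf S,\mathsf S^*\}$ and $2\le p<\infty$. Then $\|A\|_{p\to p}\le C$, and*

$$Ay-y=\sum_{l\le4d}\int(\mathsf T_\zeta-I)\,G_ly\;\pi_l(d\zeta).\tag{5}$$

*Here the $\pi_l$ are signed measures on $\{|\zeta|_\infty\le1/K\}$ of total variation at most $C$. The $G_l$ are continuous linear maps that satisfy, for every random field $y$,*

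$$[G_ly]_{r,p}\le C\operatorname{osc}(y),\qquad\operatorname{osc}(y):=\sup_{|\zeta|_\infty\le1/K}[\mathsf T_\zeta y-y]_{r,p}.$$

*The constant depends only on $p$ and $d$. The $G_l$ and $\pi_l$ do not depend on $r$ or $p$.*

*Proof.* Each $A$ is a product of at most $2d$ one-dimensional factors of $\mathsf E$ or $\mathsf M$. First let $A$ be one such factor, and let $\partial$ be the derivative in its variable. Put $G_1=A-I$. We construct $G_2$ with $\partial G_2=KG_1$ such that

$$\|G_ly\|_p\le C\|y\|_p,\qquad\|G_ly\|_p\le CK^{-1}\|\partial y\|_p\qquad(l=1,2).\tag{6}$$

For cell averaging, let $G_2y$ be $K$ times the integral of $G_1y$ from the left end of the current cell. It vanishes at all cell boundaries, and $\|G_2y\|_p\le(K/N)\|G_1y\|_p$. So (6) follows from Jensen's inequality and the Poincaré inequality on each cell.

For a factor of $\mathsf M$, let $b$ be the symbol of $G_1$. It equals $-1$ for $|k|>K$. For $|k|\le K$ it equals $(k/N)^2\tilde b(k/N)$, where $\tilde b$ is a fixed smooth function on $[-\frac12,\frac12]$. The symbols $(K/k)^jb(k)$ for $j=0,1,2$, set to zero at $k=0$, therefore have uniformly bounded supremum and variation. Give $G_2$ the symbol $Kb(k)/(2\pi\mathrm ik)$. The multiplier theorem yields (6).

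Now take a smooth probability density $\rho$ supported in $[-1/K,1/K]$ with $\|\rho'\|_1\le CK$. Since $\rho*G_1y=K^{-1}\rho'*G_2y$ and $\int\rho'=0$,

$$G_1y=\int(\mathsf T_\zeta-I)\big(-\rho(\zeta)G_1y+K^{-1}\rho'(\zeta)G_2y\big)\,d\zeta.$$

This has the form (5). Splitting $y=(y-\rho*y)+\rho*y$ and applying (6) to each coordinate derivative gives

$$[G_ly]_{r,p}\le C[y-\rho*y]_{r,p}+CK^{-1}[\rho'*y]_{r,p}\le C\operatorname{osc}(y).$$

In particular $\operatorname{osc}(Ay)\le C\operatorname{osc}(y)$. Telescoping over the factors proves the general case. ∎

### A.2 Proof of Theorem 3.8

**Configurations.** A *configuration* consists of integers $\kappa,\kappa'\ge0$ and a finite set of *marked* neurons. Each marked neuron has a *type* $(\alpha,\alpha')$ with $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$. Given $m'\ge m$, add $m-\kappa$ unmarked neurons of type $(1,0)$ and $m'-\kappa'$ unmarked neurons of type $(0,1)$. Run the program with

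$$s_{ij}=\frac{\alpha_i\alpha_j}m+\frac{\alpha_i'\alpha_j'}{m'}.$$

The row sums are at most one plus the number of marked neurons.

A *jet* is a variable $\partial_Px_i^t$. An *observable* is $O=\Psi(\mathbf J)$, where $\Psi$ is a tame real function and $\mathbf J$ is a finite list of jets. Its *support* consists of the roots $i$ and the endpoints of the edges in the lists $P$. We require the support to be marked.

Coordinate derivatives of observables are observables, once any new endpoints are marked. By (2), they grow polynomially in the coordinates and the input norms. Gaussian integration by parts and differentiation of expectations are therefore legitimate.

**The induction.** Call a function of $(m,m')$ *$n$-regular* if it equals $\pi(1/m,1/m')+O(m^{-n})$ for $m'\ge m\ge m_0$, with $\pi$ a polynomial.

Throughout, $m_0$, the degree and coefficients of $\pi$, and the implied constant must be bounded in terms of the following only: $n$, the moduli of the program and of $\Psi$, the number and orders of the jets, the number of marked neurons, and $\kappa,\kappa'$. In particular, the bounds are uniform in the types and in the labels $\theta$. We prove by induction on $n$:

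> $(H_n)$ The expectation of every observable, in every configuration, is $n$-regular.

Lemma A.1 gives $(H_0)$. Assume $(H_n)$. Write $f\simeq g$ if $f-g$ is $(n+1)$-regular with a polynomial that has no constant term.

By $(H_n)$, both $m^{-1}\mathbb EO\simeq0$ and $m'^{-1}\mathbb EO\simeq0$. The relation $\simeq$ is preserved by linear combinations of bounded total weight, including sums against $\nu_\theta$. It is also preserved by integrating a continuous family over a bounded interval. To see this, take Riemann sums and pass to a convergent subsequence of their bounded polynomial coefficients.

Suppose that $O_j$ is built in the same way for each $j$, from $j$ and the marked neurons. Unmarked neurons of equal type are exchangeable. In row $i$, their total weights are $\alpha_i(1-\kappa/m)$ and $\alpha_i'(1-\kappa'/m')$. Each marked $j$ contributes a term $\simeq0$. So, for marked $i$,

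$$\sum_js_{ij}\,\mathbb EO_j\simeq\alpha_i\,\mathbb EO_{j_1}+\alpha_i'\,\mathbb EO_{j_2},\tag{7}$$

where $j_1$ and $j_2$ are newly marked neurons of types $(1,0)$ and $(0,1)$.

**Step 1: far derivatives.** Call $\partial_Px_i^t$ *far* if some endpoint $o$ of an edge of $P$ has distance greater than $t$ from $i$, in the graph formed by the edges of $P$. The distance may be infinite. We claim:

> If $O=\Psi(J,\mathbf J)$ is linear in a far jet $J=\partial_Px_i^t$, then $\mathbb EO\simeq0$.

We use induction on $t$, for all observables and configurations at once. If $t=0$, then $P$ is nonempty and $J=0$.

Let $t\ge1$, and split $J=(\partial_Px_i^{t-1},\partial_Py_i)$ by linearity. The first part is a far jet at time $t-1$. For the second, use (3) or (4). In (3), expand by the chain rule. Each term is then multilinear in jets $\partial_Bx_i^{t-1}$ or $\partial_Bx_j^{t-1}$, where the blocks $B$ partition the list of derivatives.

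*The last sums in (3) and (4).* Here $\{i,j\}$ is an edge of $P$. So $o\notin\{i,j\}$, and $o$ has distance greater than $t-1$ from both $i$ and $j$. An edge at $o$ remains in $P\setminus c$. Deleting edges cannot shorten distances, so the jet containing that edge is far at time $t-1$. The induction hypothesis applies.

*The first sum in (3).* By (7), we may assume that $j$ is new, and hence outside the graph of $P$. The block containing an edge at $o$ then gives a far jet, whether it acts on $x_i^{t-1}$ or on $x_j^{t-1}$.

*The first sum in (4).* Regard $\Psi$ as a linear function of the new component. Integration by parts turns this contribution into

$$\sum_js_{ij}\sum_\theta\nu_\theta\,\mathbb E\Big[\Psi\big(A_\theta\partial_c\partial_Px_j^{t-1},\mathbf J\big)+D_{\mathbf J}\Psi\big(A_\theta\partial_Px_j^{t-1},\mathbf J\big)[\partial_c\mathbf J]\Big],\qquad c=w_{ij\theta}.$$

By (7), we may again assume that $j$ is new. In the first term, $j$ is a leaf attached to $i$, so its distance from $o$ exceeds $t$. In the second, $j$ is disconnected from $o$ in the graph of $P$. Each term is linear in a far jet at time $t-1$. This proves the claim.

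The claim has the following consequence for any observable $O$ and list $P'$:

$$\mathbb E\,\partial_{P'}O\simeq0\quad\text{if some endpoint }o\text{ of }P'\text{ is at distance}>\tau\text{ from }\operatorname{supp}O\text{ in the graph of }P'.\tag{8}$$

Indeed, each chain-rule term is linear in a jet $\partial_B\partial_Px_i^t$, where $\partial_Px_i^t$ is a jet of $O$ and $B\subset P'$ contains an edge at $o$. After its last visit to $\operatorname{supp}O$, a path from $i$ to $o$ uses only edges of $B$. So this jet is far.

**Step 2: neurons outside the support.** Define

$$\Delta_{ij}=\frac\partial{\partial a_{ij}}+\frac12\sum_c\nu_{\theta(c)}\,\partial_c^2,$$

where $c$ runs over the Gaussian coordinates on $\{i,j\}$ and $\theta(c)$ is the label of $c$. Move the type of a marked neuron $i$ along a segment. Gaussian interpolation and the argument for (7) give

$$\frac d{d\lambda}\mathbb EO=\sum_j\dot s_{ij}\,\mathbb E\Delta_{ij}O\simeq\dot\alpha_i\,\mathbb E\Delta_{ij_1}O+\dot\alpha_i'\,\mathbb E\Delta_{ij_2}O.\tag{9}$$

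If $i\notin\operatorname{supp}O$, both terms are $\simeq0$ by (8). We may therefore move $i$ to type $(0,0)$. It is then decoupled, and deleting it leaves $O$ unchanged.

Applied to a newly marked neuron, this operation increases $\kappa$ or $\kappa'$ by one. Hence any two configurations with the same types on $\operatorname{supp}O$ give the same expectation up to $\simeq$.

**Step 3: neurons in the support.** We claim that moving $i_0\in\operatorname{supp}O$ with $\alpha+\alpha'$ held constant also preserves $\mathbb EO$ up to $\simeq$.

Let $i_1,i_2,\dots$ be distinct new marked neurons. Put $O_0=O$ and $O_k=\Delta_{i_{k-1}i_k}O_{k-1}$. Each $O_k$ is a combination of observables of bounded total weight. We show, by downward induction from $k=\tau+1$, that such a move of $i_k$ preserves $\mathbb EO_k$ up to $\simeq$.

For $k=\tau+1$, (8) gives $\mathbb EO_k\simeq0$ for all types. For $k\le\tau$, we have $\dot\alpha'=-\dot\alpha$, so (9) gives

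$$\frac d{d\lambda}\mathbb EO_k\simeq\dot\alpha\Big(\mathbb EO_{k+1}\big|_{i_{k+1}\text{ of type }(1,0)}-\mathbb EO_{k+1}\big|_{i_{k+1}\text{ of type }(0,1)}\Big).$$

By Step 2, the two configurations may be taken to differ only in the type of $i_{k+1}$. The difference is then $\simeq0$ by the statement for $k+1$. Integrating in $\lambda$ proves the statement for $k$. The case $k=0$ is the claim.

**Step 4: closing the induction.** By Step 2, assume that $\kappa=\kappa'=0$ and that only the support of $O$ is marked. Put $\bar\alpha_i=\alpha_i+\alpha_i'$.

Move every marked neuron to type $(\bar\alpha_i,0)$. The neurons of type $(0,1)$ decouple, and the expectation becomes a function $U(m)$ of $m$ alone. Moving every marked neuron to $(0,\bar\alpha_i)$ instead gives $U(m')$, with the same function $U$. By Step 3, $\mathbb EO\simeq U(m)\simeq U(m')$. Thus

$$U(m)-U(m')=\pi(1/m,1/m')+O(m^{-n-1}),\qquad\pi(0,0)=0.$$

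The right side is $O(1/m)$, so $U$ has a limit, which is bounded by $(H_0)$. Letting $m'\to\infty$ gives

$$U(m)=U(\infty)+\pi(1/m,0)+O(m^{-n-1}).$$

This proves $(H_{n+1})$.

**Step 5: conclusion.** Take $O=\psi(x_1^\tau)$, with neuron $1$ of type $(1,0)$ and $\kappa=1$. Then $\mathbb EO=\mathbb EF_m$, and $(H_n)$ with $m'\to\infty$ gives the expansion. Its coefficients do not depend on $n$, by uniqueness of asymptotic expansions. Widths below $m_0$ are covered by Lemma A.1.

For the variance, take $O=\psi(x_1^\tau)\psi(x_2^\tau)$, with both neurons of type $(1,0)$ and $\kappa=2$. Apply Steps 2 and 3 with $n=0$. At a cost of $O(1/m)$, we may give neuron $2$ the type $(0,1)$ and set $\kappa=\kappa'=1$. For $m'=m$, the two neurons now lie in independent copies of the original program. Hence $\operatorname{Cov}(\psi(x_1^\tau),\psi(x_2^\tau))=O(1/m)$ in the original program. Exchangeability and Lemma A.1 give $\operatorname{Var}F_m\le C/m$. ∎

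### A.3 Proof of Theorem 3.5

We write training as a tame program. The input of neuron $i$ consists of $\xi$, the data, and the standard Gaussians that initialize its trainable scalars. Multiply $Q_t$ by a smooth cutoff in $(\beta_1,\beta_2,\varepsilon)$ that equals $1$ near $\Xi$. It is then polynomially smooth in all its arguments and odd in the gradients. A tame map of a single neuron is a special case of an averaging step.

**Backpropagation.** For a layer $y$, let $dy_i$ be $m$ times the $L^2(X)$ gradient of the loss with respect to $y_i$. For the last layer, $dy_i=1$.

The five kinds of layer pass $dy$ backwards by, respectively, multiplication by a partial derivative, the adjoint map, the channel mean, $W^\top$ and $\mathcal K^*$. So the first three kinds are averaging steps in both directions. The rescaled gradient of a trainable scalar is a finite sum of integrals of pointwise functions at its neuron, so its update is tame.

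It remains to treat dense and spectral layers. We split each into its initial value and its accumulated update.

**Initial weights.** Each layer receives its own set of labels, and its maps $A_\theta$ vanish on all other labels. A dense layer uses one label with $\nu=1$.

A spectral layer uses the $(2K+1)^d$ points $\theta\in(2K+1)^{-1}\mathbb Z^d/\mathbb Z^d$, with

$$\nu_\theta=(2K+1)^{-d},\qquad A_\theta=\mathsf T_\theta\Pi_K.$$

The resulting multiplier is $\sum_\theta w_{ij\theta}e_{-k}(\theta)$. By orthogonality of the characters, it has exactly the law in Definition 3.1 with $\sigma=1$. The adjoint uses $w_{ji\theta}$ and $\mathsf T_{-\theta}\Pi_K$. These operators have $L^p$ bounds independent of $K$. Multiplication by $\sigma$ is a further tame step.

**Accumulated updates.** Let $y=\mathcal Kh$, and use superscripts for the training step. Put

$$\Gamma^t_{ij}(k)=\int_{\mathcal D}\widehat{dy^t_i}(k)\,\overline{\hat h^t_j(k)}.$$

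By Cauchy–Schwarz and Parseval,

$$\sum_k|\Gamma^t_{ij}(k)|\le\|dy^t_i\|_2\|h^t_j\|_2.\tag{10}$$

The rescaled gradient of $R_{ij}(0)$ is $\Gamma_{ij}(0)$. For $k\ne0$, the rescaled gradients of the real and imaginary parts of $R_{ij}(k)$ are $2\operatorname{Re}\Gamma_{ij}(k)$ and $2\operatorname{Im}\Gamma_{ij}(k)$. Therefore

$$R^t_{ij}(k)-R^0_{ij}(k)=\frac1mV_{ij}(k),\qquad V_{ij}(k)=H\big(\Gamma^0_{ij}(k),\dots,\Gamma^{t-1}_{ij}(k);\xi\big).$$

Here $H$ is one of two fixed polynomially smooth functions, according to whether $k=0$. Since each $Q_t$ is odd, $H$ commutes with conjugation and $H(0;\xi)=0$.

Every derivative of the map $(\Gamma,\xi)\mapsto V$, with the $\ell^1$ norm on sequences, is bounded by a polynomial in $\|\Gamma\|_1$ that does not depend on $K$. For a derivative involving a $\Gamma$ direction, measure that direction in $\ell^1$ and everything else in $\ell^\infty$. For a derivative in $\xi$ alone, including order zero, use that it vanishes at $\Gamma=0$.

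A multiplier with symbol $V$ is convolution with a kernel bounded by $\|V\|_1$, so its norm on every $L^p$ is at most $\|V\|_1$. Together with the bilinear bound (10), this shows that

$$f(x_i,x_j)=\sum_{|k|_\infty\le K}V_{ij}(k)\,\hat h^t_j(k)\,e_k$$

is tame, uniformly in $K$. The accumulated update is thus an averaging step. So is its adjoint, which uses $\overline{V_{ji}}$. A dense layer is treated in the same way, with the single number $\Gamma_{ij}=\int dy_i\,h_j$.

**Derivatives in $\xi$.** We have written $\mathcal L_m(\xi)$ in the form $F_m$, with moduli that depend only on the quantities listed in the theorem. Differentiating every step in one component of $\xi$ gives another tame program, because $(x,\dot x)\mapsto Df(x)[\dot x]$ is tame and Gaussian steps are linear. So Theorem 3.8 applies to every partial derivative of $\mathcal L_m$, uniformly on $\Xi$.

By induction on $l$, the functions $m^l(\mathbb E\mathcal L_m-\sum_{l'<l}c_{l'}m^{-l'})$ converge uniformly with all their derivatives. Hence each $c_l$ is smooth, and the expansion holds in $C^r(\Xi)$.

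Integrating the variance bounds over $\Xi$ gives $\mathbb E\|\mathcal L_m-\mathbb E\mathcal L_m\|_{H^k(\Xi)}^2\le C/m$ for each $k$. Sobolev embedding with $k>r+\frac12\dim\Xi$ finishes the proof. ∎

### A.4 Proof of Theorem 3.3

The FNO at resolution $N$ is an admissible network. It applies $\mathsf E$ to the data and uses the layers $\mathsf S^*\mathcal K\mathsf S$. By Lemma A.2 and Theorem 3.5, the fluctuation bound holds, and there are smooth functions $c_0^{K,N}$ with

$$\|\mathbb E\mathcal L_{m,K,N}-c_0^{K,N}\|_{C^r(\Xi)}\le C/m.\tag{11}$$

It remains to compare different $(K,N)$, uniformly in $m$.

**A forced program.** Fix $K'\ge K$, a point $\xi$ and a partial derivative $\partial$ in $\xi$, possibly of order zero. Put $\delta=\omega_p(1/K)$.

Compute $\partial\mathcal L_{m,K,N}$ by the program of §A.3, using continuum layers $\mathcal K$ of cutoff $K'$. Call this the *coarse* run. Call a step *special* if it applies $\mathsf E$, $\mathsf S$ or $\mathsf S^*$. Replacing all special steps by the identity gives the *fine* run, which computes $\partial\mathcal L_{m,K',\infty}$.

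More generally, replace the $l$-th special step by $y\mapsto y+e^l$, where $e^l$ is a given random field. Regard $Z=(x^0,e)$ as the initial state, and write $F(Z)$ for the output. The fine run corresponds to $Z_0=(x^0,0)$.

Let $\mathsf T_\zeta$ translate all spatial fields simultaneously and fix all scalars. Every step of the forced program commutes with $\mathsf T_\zeta$, since integrals and the $\Gamma_{ij}(k)$ are invariant. So the states are equivariant, and

$$F(\mathsf T_\zeta Z)=F(Z).\tag{12}$$

Call a random field *bounded* if $[y]_{r,p'}\le C_{r,p'}$ for all $r$ and all finite $p'\ge2$. Call it *small* if $[y]_{r,p'}\le C_{r,p'}\delta$ for all $r$ and all $2\le p'<p$. These constants must not depend on $m,K,K',N,\xi$ or the data. Lemma A.1, with $k=1$ and $k=2$, gives two facts.

(i) Bounded initial states with a small difference produce states with a small difference.

(ii) If $Z$ is bounded and $Y,Y'$ are small, then $\|D^2F(Z)[Y,Y']\|_{L^2}\le C\delta^2$.

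For (ii), take $p_1=p_2\in(4,p)$. This is where $p>4$ is used.

**The coarse run has small forcing.** For $|\zeta|_\infty\le1/K$, the field $\mathsf T_\zeta Z_0-Z_0$ is small by the definition of $\delta$. By (i) and equivariance, $\mathsf T_\zeta y-y$ is small for every state $y$ of the fine run, uniformly in such $\zeta$.

Let $\tilde y^l$ be the argument of the $l$-th special step in the coarse run, and let $A$ be its operator. Put $e^l=(A-I)\tilde y^l$. With these forcings, the forced program reproduces the coarse run. They are bounded, by Lemma A.1 applied to the coarse program.

Suppose that $e^1,\dots,e^{l-1}$ are small. The field $\tilde y^l$ depends on no later forcing, so by (i) it differs from the corresponding fine state by a small field. Hence $\mathsf T_\zeta\tilde y^l-\tilde y^l$ is small. By Lemma A.2, $e^l$ is a sum of boundedly many terms

$$\int(\mathsf T_\zeta-I)Y\,\pi(d\zeta),\tag{13}$$

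where $Y$ is small and $\pi$ is a signed measure of bounded total variation on $\{|\zeta|_\infty\le1/K\}$. In particular, $e^l$ is small. By induction, this holds for every $l$.

**The first-order term is quadratic.** Identify $e$ with $(0,e)$. Taylor's formula and (ii) give

$$F(Z_0+e)-F(Z_0)=DF(Z_0)[e]+O_{L^2}(\delta^2).$$

Differentiating (12) gives

$$DF(Z_0)[(\mathsf T_\zeta-I)Y]=DF(\mathsf T_{-\zeta}Z_0)[Y]-DF(Z_0)[Y].$$

Both $Y$ and $\mathsf T_{-\zeta}Z_0-Z_0$ are small, so the right side is $O_{L^2}(\delta^2)$ by (ii).

For fixed randomness, $DF(Z_0)$ is continuous in an $L^{p'}$ norm with $p'<\infty$, so it commutes with the integrals in (13). Hence $DF(Z_0)[e]=O_{L^2}(\delta^2)$. We have shown that

$$\big\|\partial\mathcal L_{m,K,N}(\xi)-\partial\mathcal L_{m,K',\infty}(\xi)\big\|_{L^2}\le C\,\omega_p(1/K)^2.$$

**Passing to the limit.** Take expectations and let $m\to\infty$, using (11). This gives

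$$\|c_0^{K,N}-c_0^{K',\infty}\|_{C^r(\Xi)}\le C\,\omega_p(1/K)^2\qquad(K'\ge K).$$

The case $N=\infty$ shows that $c_0^{K,\infty}$ is Cauchy in every $C^r(\Xi)$. Let $\mathcal L_\infty$ be its limit. Sending $K'\to\infty$ in the last display and adding (11) proves the bias bound. ∎
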